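# ChainGuard: Keep Real-Time Frequency Distributions and Composable Sketch Estimates Accurate on Adaptive Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frequency distribution is reported in real time so that someone can react to it. The reaction changes the stream, and the usual guarantees of randomized sketches no longer apply. We give a data structure, ChainGuard, that stays accurate when each update may depend arbitrarily on all earlier outputs. On a stream of $N$ insertions and deletions over $n$ possible items, it publishes the frequency distribution after every update. With probability $1-\delta$, the count for every range of positive frequencies is always correct within $\varepsilon$ times the current number of distinct items. Memory and time per update are $\mathrm{poly}(\log(nN/\delta)/\varepsilon)$.

This follows from a general theorem. Any numerical estimation problem with an $s$-bit composable sketch, and in particular with an $s$-bit linear sketch, can be solved for $T$ adaptive queries in $s^4\,\mathrm{polylog}(sT/\delta)$ bits, with no loss in approximation. In this generality the time may be exponential in $s$. A polynomial overhead is necessary: some problem with an $O(s)$-bit linear sketch needs $\Omega(s^{3/2})$ bits on adaptive streams.

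## 1. INTRODUCTION

### 1.1 Background and Motivation

HeavyGuardian [1] serves five stream processing tasks with one structure. Its authors single out one ability as new: the frequency distribution and the entropy are refreshed on every arrival. Their motivation is that a service provider can then change its strategy at once. They support this ability by experiments on recorded traces, and give no error bound for it.

A recorded trace cannot react. Once a provider acts on the reports, later traffic depends on the random choices inside the data structure. The guarantee needed is therefore correctness on *adaptive* streams [2].

The standard methods for adaptive streams pay for the number of times that the answer changes [2–4]. This is cheap for monotone statistics. It is expensive for the frequency distribution, even without deletions. If $D$ items arrive in round-robin order, the entire distribution moves every $D$ steps, so it changes about $N/D$ times. For $D=\sqrt N$, both these methods and exact counting use $N^{\Omega(1)}$ memory.

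Gribelyuk, Lin, Woodruff, Yu and Zhou [6] recently overcame the same obstacle for the second moment under deletions. Their method uses the geometry of the statistic being estimated. The number of items in a frequency range is not a norm and obeys no triangle inequality. This raises two questions. Can the distribution be maintained under feedback in small memory? More generally, does a small sketch suffice, without any geometry?

### 1.2 The Proposed Solution

We answer both questions positively, the second for composable sketches with numerical answers.

ChainGuard is a chain of logarithmically many *guards*. The oldest guard holds independent copies of the true sketch. It rarely reveals what they say. Instead, it checks and forwards the answers of a younger guard.

The younger guard has missed the beginning of the stream. For each random seed, it starts from a uniform guess about the state of the sketch. Whenever its answer is rejected, it reweights this guess. A sketch has only $s$ bits of state, so few rejections can occur.

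The younger guard must itself answer many adaptive queries. Its guess is again a distribution over the same states, so it can be protected in the same way by a still younger guard. Lifetimes halve along the chain, errors add, and the state space does not grow.

**Table 1: Main results on adaptive streams.** Here $\tilde O$ hides polylogarithmic factors.

| Task | Earlier general methods | This paper |
|---|---|---|
| Real-time frequency distribution | $N^{\Omega(1)}$ bits in the worst case [2, 3, 5] | $\mathrm{poly}(\log(nN/\delta)/\varepsilon)$ bits |
| $T$ numerical estimates from an $s$-bit composable sketch | $\tilde O(s\sqrt T)$ bits [3] | $\tilde O(s^4)$ bits; $\Omega(s^{3/2})$ for some problem |

### 1.3 Main Contributions

1. Every composable sketch with numerical answers can be made correct on adaptive streams, in memory polynomial in its size and in $\log T$ (Theorems 1 and 2).
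2. The frequency distribution can be published in real time on adaptive streams, with polylogarithmic memory and update time for fixed $\varepsilon$ (Theorem 3).
3. The overhead in the general theorem cannot be reduced to a polylogarithmic factor (Theorem 4).

The polynomials have large exponents. We make no claim about practical performance.

## 2. BACKGROUND

### 2.1 Adaptive Streams

An adversary issues updates and queries. It is computationally unbounded and sees every answer, but it does not see the memory or the coins of the algorithm. Stored random bits count as memory. The algorithm succeeds if all its answers are correct.

Sketch switching [2], differential privacy [3], difference estimators [4] and dense–sparse trade-offs [5] are the main earlier tools. A single linear sketch can be broken by adaptive queries [8]. Kaplan, Mansour, Nissim and Stemmer [7] give a problem that needs polylogarithmic memory on fixed streams and polynomial memory on adaptive ones. A general theorem like ours must therefore assume some structure.

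The closest work is [6]. It gives $(1+\varepsilon)$-approximation of the second moment and $\ell_2$ heavy hitters in polylogarithmic memory. For functions with an approximate triangle inequality, it gives constant-factor approximations with a small polynomial overhead in $n$. We understand that a follow-up by the same authors reaches smaller moments and related statistics through Hilbert space embeddings. We claim no novelty for those particular statistics.

Three of our ingredients are borrowed:

- The recursive arrangement of an estimator, a corrector and a learner comes from [6].
- Reweighting a hypothesis after each detected error comes from private multiplicative weights [11].
- Bounding overfitting by counting transcripts comes from adaptive data analysis [12].

The new step is to learn the *state of the sketch, separately for every seed*. This needs no geometry, and it makes the hypothesis an object of the same kind as its target.

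### 2.2 Composable Sketches

**DEFINITION 2.1.** A *composable sketch of size $s$* has a uniformly random seed $\omega$ and a set $\mathcal M$ of summaries. For each seed, $\mathcal M$ carries an associative product with an identity, and each update $e$ has a summary $g_\omega(e)\in\mathcal M$. The summary of a sequence of updates is the ordered product of their summaries. A *test* is a function $q(\omega,z)\in\{0,1\}$ of a seed and a summary.

Seeds, summaries and descriptions of tests have at most $s$ bits. Membership in $\mathcal M$, the identity, products, update summaries and tests are computable in $O(s)$ workspace.

Linear sketches with bounded integer or modular counters are composable. So are sketches that keep minima or maxima of hash values. The product need not be commutative or invertible.

### 2.3 Real-time Frequency Distribution

Each of at most $N$ updates adds $+1$ or $-1$ to one coordinate of $f\in\mathbb Z^n$, which is initially zero. Write
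$$D=|\{i:f_i\ne0\}|,\qquad D_J=|\{i:f_i\in J\}|.$$
After every update, we want to estimate $D_J$ within $\varepsilon D$ for all intervals $J\subseteq[1,N]$. Single frequencies are a special case.

Kumar et al. [9] recover the distribution from an array of hashed counters. Chen, Indyk and Woodruff [10] prove optimal space bounds for two related error measures. Both treat a fixed stream and report at its end.

## 3. THE CHAINGUARD ALGORITHM

Fix a composable sketch of size $s$. ChainGuard receives updates and at most $T\ge2$ tests. For each test, it estimates within $\alpha\in(0,1)$ the probability, over a fresh seed, that the current summary passes. Table 2 lists the parameters.

**Table 2: Symbols.**

| Symbol | Value | Role |
|---|---|---|
| $h$ | $\lceil\log_2T\rceil$ | level of the oldest guard |
| $w$, $\eta$ | $\lceil(3h+1)/\alpha\rceil$, $1/w$ | precision of one level |
| $U$ | $2sw^2$ | alarms allowed against one child |
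| $K$ | $U(U+2)$ | bound on the alarms of one guard |
| $G$ | $4h^2T$ | bound on the guards ever created |
| $m$ | $\lceil 2w^2\ln(2G(6wT)^{K+1}/\delta)\rceil$ | seeds per guard |

### 3.1 ChainGuard Basics

#### 3.1.1 Data Structure

A *belief* $\mu$ assigns a probability distribution $\mu_\omega$ on $\mathcal M$ to every possible seed. For a test $q$, put
$$q(\mu_\omega)=\sum_z\mu_\omega(z)\,q(\omega,z),\qquad q(\mu)=\mathbb E_\omega\, q(\mu_\omega).$$
A belief changes in two ways:

- A *push* by an update $e$ replaces each $\mu_\omega$ by its image under $z\mapsto z\,g_\omega(e)$.
- A *tilt* by a test $q$ multiplies each $\mu_\omega(z)$ by $1+\eta q(\omega,z)$, and then normalizes each $\mu_\omega$.

There is one guard at each level $h,h-1,\dots,0$. The guard at level $j-1$ is the *child* of the guard at level $j$. The guard at level $h$ is the *root*.

Each guard has a belief, which is pushed by every update after its creation. The root starts from the point mass at the identity and is never tilted. Its belief is therefore the point mass at the true summary. Every other guard starts from the uniform distribution on $\mathcal M$.

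Beliefs are stored implicitly. A guard keeps:

- $m$ independent seeds, drawn when it is created;
- the log $q_1,\dots,q_u$ of the tests by which it has been tilted;
- for each of its seeds, the summaries $g_0,\dots,g_u$ of the $u+1$ stream segments into which the tilts cut its lifetime.

These determine $\mu_\omega$ for every stored seed. Draw $z_0$ from the starting distribution, reweighted by
$$\prod_{i=1}^u\bigl(1+\eta\,q_i(\omega,z_0g_0\cdots g_{i-1})\bigr).\tag{1}$$
By induction on pushes and tilts, $z_0g_0\cdots g_u$ has distribution $\mu_\omega$. Thus $q(\mu_\omega)$ can be computed exactly by enumerating $z_0$. After multiplying (1) by $w^u$, the computation uses integers of $O(s+u\log w)$ bits.

#### 3.1.2 Operations

**Initialization:** Create the root. Creating a guard at level $j\ge1$ also creates its child. To *replace* a child is to discard it and all guards below it, and to create a new one.

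**Insertion and deletion:** On an update $e$, each guard replaces $g_u$ by $g_u\,g_\omega(e)$ for each of its seeds.

**Tilt:** The guard appends the test to its log and opens a new, empty segment for each seed. If it has a child, it replaces that child.

**Query:** Tests are submitted to the root. A guard at level $j$ with belief $\mu$ handles a test $q$ as follows.

It first computes its *reading* $b$. It rounds each of its $m$ values $q(\mu_\omega)$ down to a multiple of $\eta/4$, averages them, and rounds down in the same way again. So $b$ is one of $4w+1$ values and is within $\eta/2$ of the exact sample mean.

If $j=0$, the guard returns $b$. Otherwise it submits $q$ to its child and receives an answer $a$.

*Case 1:* $|a-b|\le3j\eta$. The guard *accepts* and returns $a$.

*Case 2:* $|a-b|>3j\eta$. The guard raises an *alarm* and returns $b$. It tilts its child by $q$ if $b>a$, and by $1-q$ if $b<a$. If this is alarm number $U+1$ against the same child, the whole structure *halts* instead.

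Finally, if this was the $2^{j-1}$-th test that the guard has received, it replaces its child.

**Example:** Let the sketch be one counter modulo 5, and let $q$ ask whether the counter lies in $\{1,2\}$. A new child answers about $0.4$. If the parent reads $0.9$ and $\eta$ is small, the child is tilted toward $\{1,2\}$. Suppose the next update increments the counter for some seeds only. For those seeds the child now favors $\{2,3\}$, and for the others it still favors $\{1,2\}$. In this way one correction informs the child about all seeds, including those that the parent never sampled.

### 3.2 Optimization: Sketches with a Single Counter

Suppose that $\mathcal M$ is a cyclic group and that every test asks whether the counter lies in a cyclic interval. Complements of such tests have the same form. The logged tests and the current test then each restrict $z_0$ to a cyclic interval.

Their endpoints cut $\mathcal M$ into at most $2u+2$ arcs. On each arc, both (1) and the current test are constant. Summing over arcs computes $q(\mu_\omega)$ in time polynomial in $s$, $u$ and $\log w$.

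## 4. MATHEMATICAL ANALYSIS

We first show that all readings are accurate despite adaptivity. We then show that the structure does not halt, and derive its error bound.

### 4.1 Proof of No Overfitting

The following facts hold in every run, up to a halt.

- **A guard at level $j$ receives at most $2^j$ tests.** This holds for the root. Each child lives within the first or the second half of its parent's allowance.
- **A guard raises at most $K$ alarms.** It is tilted at most $U$ times, so it has at most $U+2$ children. It raises at most $U$ alarms against each.
- **At most $G$ guards are created.** One test causes at most $2h$ replacements, each creating at most $h$ guards. The total is at most $h+1+2h^2T\le G$.

**LEMMA 1.** *With probability at least $1-\delta$, every reading $b$ computed in the run satisfies $|b-q(\mu)|\le\eta$, where $\mu$ is the current belief of the guard that computes it.*

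**PROOF.** Draw independent samples $S_1,\dots,S_G$ of $m$ seeds each in advance. Give $S_i$ to the $i$-th guard created. Fix $i$, and fix all the other samples and the coins of the adversary.

The *verdict* of guard $i$ on a test is "accept" in Case 1, and is the value $b$ otherwise. The sample $S_i$ affects the rest of the run only through these verdicts. In particular, the direction of a tilt is determined by $b$ and the child's answer.

Consequently, the previous verdicts of guard $i$ determine the next test $q$ that it receives. They also determine all its pushes and tilts before that test. They therefore determine the whole function
$$\omega\mapsto q(\mu_\omega)\in[0,1].$$

A history of previous verdicts has length less than $T$ and has at most $K$ entries other than "accept". The number of such histories is at most
$$T\bigl(T(4w+1)+1\bigr)^K\le(6wT)^{K+1}.$$
So every function on which guard $i$ can be queried lies in a family of at most this size, and the family does not depend on $S_i$.

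By Hoeffding's inequality, the sample mean of any one of these functions differs from its expectation by more than $\eta/2$ with probability at most $2e^{-m\eta^2/2}$. By the choice of $m$, a union bound over the family gives at most $\delta/G$. Now sum over $i$ and add the rounding error $\eta/2$. □

### 4.2 The Error Bound of ChainGuard

For two beliefs, define
$$\Phi(\mu,\nu)=\mathbb E_\omega\sum_z\mu_\omega(z)\ln\frac{\mu_\omega(z)}{\nu_\omega(z)}\ \ge0.$$
The expectation is over all seeds, whether or not they were sampled.

**LEMMA 2.**

*(a) If every $\nu_\omega$ is uniform, then $\Phi(\mu,\nu)\le s\ln2$.*

*(b) Pushing both beliefs by the same update does not increase $\Phi$.*

*(c) If $\Phi$ is finite and $q(\mu)-q(\nu)\ge\eta$, then tilting $\nu$ by $q$ decreases $\Phi$ by at least $\eta^2/2$.*

**PROOF.** Part (a) follows from $|\mathcal M|\le2^s$. Part (b) is the data processing inequality for relative entropy, applied to each seed.

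For (c), the decrease for one seed is exactly
$$q(\mu_\omega)\ln(1+\eta)-\ln\bigl(1+\eta\,q(\nu_\omega)\bigr).$$
Since $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$, this is at least
$$\eta\bigl(q(\mu_\omega)-q(\nu_\omega)\bigr)-\eta^2/2.$$
Averaging over $\omega$ proves the claim. □

**THEOREM 1.** *Fix a composable sketch of size $s$. Consider any adaptive sequence of updates and at most $T$ tests. With probability at least $1-\delta$, ChainGuard answers every test $q$ within $\alpha$ of $\Pr_\omega[q(\omega,z_\omega)=1]$, where $z_\omega$ is the summary of the stream so far under seed $\omega$. It uses*
$$O\!\left(s^4\alpha^{-8}\log^9T\cdot\log\frac{T}{\alpha\delta}\right)\text{ bits.}$$

**PROOF.** Assume the event of Lemma 1.

*Accuracy.* An answer returned at level $j$ is within $3j\eta$ of that guard's reading. Hence, for that guard's belief $\mu$,
$$|\text{answer}-q(\mu)|\le(3j+1)\eta.\tag{2}$$
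At the root, $q(\mu)$ is the required probability and $(3h+1)\eta\le\alpha$.

*No halt.* Fix a guard at level $j\ge1$ with belief $\mu$, and one of its children, with belief $\nu$. The parent is not tilted during this child's life, because a tilt would replace the child. During this period $\Phi(\mu,\nu)$ therefore changes only through common pushes and through tilts of $\nu$.

Consider an alarm with $b>a$. Lemma 1 for the parent and (2) for the child give
$$q(\mu)-q(\nu)\ge(b-\eta)-\bigl(a+(3j-2)\eta\bigr)>\eta.$$
If $b<a$, the same inequality holds for the test $1-q$. By Lemma 2, each tilt lowers $\Phi$ by at least $\eta^2/2$, and pushes do not raise it.

A halt requires $U$ earlier tilts of the same child. These would lower $\Phi$ by at least $U\eta^2/2=s$. This is impossible, since $\Phi$ starts at no more than $s\ln2$ and stays nonnegative.

*Memory.* Each guard stores $m$ seeds, at most $m(U+1)$ summaries and at most $U$ tests. The total is $O(hmUs)$ bits, which also covers counters and workspace. Substitute $U=2sw^2$, $m=O(s^2w^6\log(wT/\delta))$ and $w=O(h/\alpha)$. □

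## 5. CHAINGUARD DEPLOYMENT

### 5.1 Estimation with Any Composable Sketch

In a *numerical estimation problem*, each stream and each query $y$ have a set of acceptable answers, and this set is an interval. Examples are additive approximation, multiplicative approximation and decision problems with a promise. When a promise fails, every answer is acceptable.

A composable sketch of size $s$ *solves* the problem if it has a decoder $d(\omega,z,y)$ whose output is acceptable with probability at least $2/3$, for each fixed stream and query. Queries have at most $s$ bits. Answers are encoded, in increasing order, by the integers in $[0,2^s)$. The decoder uses $O(s)$ workspace.

**THEOREM 2.** *Suppose a composable sketch of size $s$ solves a numerical estimation problem. Then there is an algorithm using $s^4\,\mathrm{polylog}(sT/\delta)$ bits that, on any adaptive stream with at most $T$ queries, gives acceptable answers to all of them with probability at least $1-\delta$.*

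**PROOF.** Apply Theorem 1 with $\alpha=1/10$ to the tests "$d(\omega,z,y)\le v$", which have $O(s)$-bit descriptions.

For each query, use binary search to find $v$ such that the reported probability is at least $1/2$ at $v$ and below $1/2$ at $v-1$. Use the exact values 0 at $-1$ and 1 at $2^s-1$. The search only maintains these two inequalities at its endpoints, so the reports need not be monotone. It makes $s$ tests.

If all reports are accurate, then $\Pr_\omega[d\le v]\ge0.4$ and $\Pr_\omega[d\ge v]\ge0.4$. The decoder errs with probability at most $1/3$. So some acceptable answer is at most $v$, and some acceptable answer is at least $v$. The acceptable answers form an interval, so $v$ is acceptable. □

In particular, every numerical estimation problem with a linear sketch of polylogarithmic size can be solved in polylogarithmic memory on adaptive streams of polynomial length, with insertions and deletions. ChainGuard is not itself a linear sketch, so this is consistent with [8].

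### 5.2 Real-time Frequency Distribution

For this task the sketch is a single hashed counter, like a counter in the light part of HeavyGuardian.

**THEOREM 3.** *Let $\varepsilon,\delta\in(0,1)$. There is an algorithm for adaptive streams of at most $N$ unit insertions and deletions over $[n]$ that publishes a summary of $O(1/\varepsilon)$ numbers after every update. With probability at least $1-\delta$, every published summary gives $D_J$ within $\varepsilon D$ for all intervals $J\subseteq[1,N]$. Memory and worst-case time per update are $\mathrm{poly}(\log(nN/\delta)/\varepsilon)$.*

**PROOF.** Put $\gamma=1/\lceil40/\varepsilon\rceil$ and $L=\lceil\log_2(n/\gamma)\rceil$.

*The sketches.* We use one sketch for each $\ell\in\{0,\dots,L\}$. Its seed is a pairwise independent hash function from $[n]$ to $\{0,1\}^L$. An item is *selected* if its first $\ell$ hash bits are zero. The summary $z_\ell$ is the sum of the frequencies of the selected items, modulo $2N+1$. We identify residues with $[-N,N]$.

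This is a linear sketch of size $O(\log(nN/\varepsilon))$. Run a separate ChainGuard for each $\ell$, with $\alpha=\gamma^2$ and failure probability $\delta/(L+1)$. Each instance treats the others as part of its adversary. Each will receive $O(N\gamma^{-1}\log(N+1))$ tests. Assume from now on that all answers are accurate.

*What one counter measures.* Let $J$ be a cyclic interval of nonzero residues, and put $x_\ell=2^{-\ell}D$. Let $Y$ count the selected items with nonzero frequency, and let $Y_J$ count those with frequency in $J$. Then
$$\bigl|\mathbf 1[z_\ell\in J]-Y_J\bigr|\le Y(Y-1).$$
Indeed, the left side is zero when $Y\le1$ and is at most $Y$ otherwise. Pairwise independence gives $\mathbb E[Y(Y-1)]\le x_\ell^2$. Therefore any answer $p_\ell(J)$ to the test "$z_\ell\in J$" satisfies
$$|p_\ell(J)-2^{-\ell}D_J|\le x_\ell^2+\gamma^2.\tag{3}$$

*Choosing the sampling rate.* Let $J_0$ be the set of all nonzero residues. After each update, query $J_0$ in every instance. Choose the largest $\ell$ with $p_\ell(J_0)\ge\gamma$. If there is none, publish the empty distribution. This is what happens when $D=0$.

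Suppose $D\ge1$. Since $x_0\ge1$ and $x_L\le\gamma$, some $\ell^*$ has $2\gamma<x_{\ell^*}\le4\gamma$. By (3), its answer exceeds $2\gamma-17\gamma^2\ge\gamma$. So the chosen $\ell$ exists and is at least $\ell^*$, which gives $x_\ell\le4\gamma$. Applying (3) to the chosen $\ell$ gives $x_\ell\ge\gamma-17\gamma^2\ge\gamma/2$.

For every $J$ queried in this instance before the next update, it follows that
$$|2^\ell p_\ell(J)-D_J|\le D\left(x_\ell+\frac{\gamma^2}{x_\ell}\right)\le6\gamma D=:\beta.\tag{4}$$

*Publishing the distribution.* Put $\hat D=2^\ell p_\ell(J_0)$ and $\Delta=\gamma\hat D$. By (4), $0<\Delta\le2\gamma D$. Let $H(j)=D_{[j,N]}$, which is nonincreasing in $j$.

For each $r=1,\dots,1/\gamma$, use binary search to find $j_r\in[0,N]$ such that the estimate of $H(j_r)$ is at least $r\Delta$ and the estimate of $H(j_r+1)$ is less than $r\Delta$. The first condition is waived when $j_r=0$, and the second when $j_r=N$. Publish $\Delta$ and the numbers $j_r$. They define
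$$\hat H(j)=\Delta\cdot|\{r:j\le j_r\}|.$$

Fix $j\in[1,N]$. By (4) and the monotonicity of $H$:

- every counted $r$ satisfies $r\Delta\le H(j)+\beta$;
- every $r\le1/\gamma$ with $r\Delta\le H(j)-\beta$ is counted.

Also $H(j)-\beta\le\hat D=\Delta/\gamma$, so the range of $r$ is large enough. Hence
$$|\hat H(j)-H(j)|\le\beta+\Delta\le8\gamma D.$$
For $J=[a,b]$, the estimate $\hat H(a)-\hat H(b+1)$, where $\hat H(N+1)=0$, has error at most $16\gamma D\le\varepsilon D$.

The memory bound follows from Theorem 1. All tests are cyclic intervals, so Section 3.2 gives the time bound. □

### 5.3 The Other Four Tasks

Theorem 2 also covers the remaining tasks of [1], in terms of memory.

One Count-Min row [17] with $O(1/\varepsilon)$ counters estimates a given $f_i$ within $\varepsilon\|f\|_1$ with probability $3/4$, by Markov's inequality. This holds even for signed $f$. The moments $\sum_i|f_i|^p$, for $0<p\le2$, have linear sketches of polylogarithmic size [15].

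Querying all $n$ items and $\|f\|_1$ gives frequency estimates and approximate heavy hitters. The extra queries affect the memory only through $\log T$. Entering one time window with negative sign gives heavy changes. Additive entropy estimation reduces to estimating moments near $p=1$ [16].

## 6. EVALUATION OF THE OVERHEAD

Theorem 2 turns $s$ bits into about $s^4$ bits. We now show that the exponent must be at least $3/2$. The attack hides a fingerprinting code behind encryption, following [13, 7].

We use the following case of the interactive fingerprinting codes of Steinke and Ullman [13].

**FACT.** *There is a constant $C$ such that, for every $P$, there is a randomized tracer for the following game with $B=20P$ users and $R\le CP^2$ rounds.*

*A pirate secretly chooses a coalition of at most $P$ users. In each round, the tracer chooses a vector in $\{0,1\}^B$. The pirate sees the entries of the coalition members not yet accused, and returns a bit. The tracer may then accuse users.*

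*Against every pirate, with probability $1-o(1)$ as $P\to\infty$, both of the following hold:*

*(i) At most $P$ users outside the coalition are accused.*

*(ii) In some round, the vector is constant and the pirate returns the opposite bit.*

**THEOREM 4.** *For all large $s$, there is a decision problem with a promise that is solved by a linear sketch of size $O(s)$ and has the following property. Any algorithm that succeeds with probability $2/3$ on adaptive streams with $O(s^{5/2})$ updates and at most $s$ queries uses $\Omega(s^{3/2})$ bits.*

**PROOF.** Put $P=\lfloor\sqrt{s/(4C)}\rfloor$ and $B=20P$, so that $R\le s/4$.

*The problem.* The input consists of $B$ blocks $(k_i,a_i,c_i)\in\mathbb F_2^s\times\mathbb F_2^s\times\mathbb F_2$. An update flips one bit. The *value* of block $i$ is $\langle k_i,a_i\rangle+c_i$. If at least $3/4$ of the blocks have the same value, a query must return that value.

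Storing one random block is a linear sketch of size $O(s)$, and it succeeds with probability $3/4$.

*The attack.* The adversary first writes independent uniform keys $k_1,\dots,k_B$. It also draws independent uniform vectors $a_i^t$ for $t\le R$. Call the bits $\langle k_i,a_i^t\rangle$ the *pads* of block $i$.

In round $t$, the adversary takes the tracer's vector and sets the entries of accused users to zero, obtaining $v^t$. It flips bits so that
$$a_i=a_i^t,\qquad c_i=v_i^t+\langle k_i,a_i^t\rangle.$$
The block values are now $v^t$. It makes a query and gives the answer to the tracer. The attack uses $O(BsR)=O(s^{5/2})$ updates.

Suppose the algorithm has at most $2^{Ps/4}$ memory states. We show that the attack succeeds with probability $1-o(1)$.

*Few keys are remembered.* Fix the coins used while the keys are read. The resulting memory state partitions the set of key vectors into at most $2^{Ps/4}$ classes. We refine each class by the density argument of [14].

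Let $X$ be the remaining part of a class, and suppose $|X|\ge2^{Bs-Ps/2}$. Choose an inclusion-maximal $Q\subseteq[B]$ for which some value of $k_Q$ has probability at least $2^{-s|Q|/2}$ in $X$. The empty set qualifies, so $Q$ exists. Remove from $X$ the *cell* $X'$ on which $k_Q$ has that value. Since
$$2^{s(B-|Q|)}\ge|X'|\ge2^{Bs-Ps/2-s|Q|/2},$$
we have $|Q|\le P$.

Put $F=[B]\setminus Q$. By maximality, for every $I\subseteq F$, each value of $k_I$ has probability at most $2^{-s|I|/2}$ in $X'$.

Repeat until the remainder of the class has size below $2^{Bs-Ps/2}$. The remainders of all classes have total probability at most $2^{-Ps/4}$.

*The other pads are nearly uniform.* Condition on a cell. Take independent $k,k'$ from it, and use the same random vectors $a_i^t$ for both. A block with $k_i\ne k_i'$ has equal pads with probability $2^{-R}$, independently of the other blocks. So the probability that all pads in $F$ agree is at most
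$$\sum_{I\subseteq F}2^{-s|I|/2}\,2^{-R(|F|-|I|)}=2^{-R|F|}\bigl(1+2^{R-s/2}\bigr)^{|F|}.$$
By Cauchy–Schwarz, replacing the pads in $F$ with independent uniform bits changes the joint distribution of the vectors $a_i^t$ and the pads by total variation distance at most
$$\tfrac12\sqrt{(1+2^{-s/4})^B-1}=o(1).$$
Within the cell, the memory state after the first phase and the keys $k_Q$ are fixed. The rest of the attack uses the other keys only through their pads. The replacement therefore changes the distribution of the whole interaction by $o(1)$.

*Tracing.* After the replacement, the bits $c_i$ with $i\in F$ are fresh uniform bits in every round. A pirate with coalition $Q$ can now simulate the algorithm exactly, using the value zero for its accused members. By the Fact, (i) and (ii) hold with probability $1-o(1)$. The same is then true in the real attack.

By (i), at most $2P=B/10$ users are accused in total. In the round given by (ii), at least $9/10$ of the blocks therefore have the same value, and the algorithm returns the opposite value.

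A successful algorithm must thus use more than $Ps/4=\Omega(s^{3/2})$ bits. □

## 7. CONCLUSION

The frequency distribution can be published after every update, in polylogarithmic memory and time, even when the stream reacts to what is published. The proof uses only that the underlying sketch has a short state and that its summaries compose. It therefore applies to every numerical estimation problem with a composable sketch.

Three questions remain open. The best exponent in the general overhead lies between $3/2$ and $4$. The general algorithm enumerates sketch states, and we do not know when this can be avoided. Finally, it is open whether the guarantee for frequency distributions can be obtained at a speed close to that of HeavyGuardian.
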